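# Self-Normalized Exponential Inequalities for Matrix Martingales and the Logarithmic Mean

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how a square integrable matrix martingale can be divided by the square root of its matrix variations so that the quotient has a Gaussian tail in operator norm. The variations are the Delyon–Wang mixtures of realized and conditional squares. In their eigenbases, each entry is divided by the square root of a mean of two eigenvalues. For means satisfying a mild regularity condition, a Gaussian bound with prefactor linear in the dimension and in the number of steps holds for all martingales if and only if an explicit integral converges. Power means of positive order pass this test, while the geometric and logarithmic means fail it. The proof rests on a trace supermartingale that trades the row variation against the column variation. It also shows that the maximum of the two variances in the rectangular Freedman and Delyon inequalities can be replaced by their logarithmic mean. This gives the optimal order for square matrices whose size is at least four times the ratio of the variances.

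**Keywords** matrix martingales; self-normalized processes; Freedman's inequality; logarithmic mean

**MR(2020) Subject Classification** 60E15; 60G42; 60B20

## 1. Introduction

Consider square integrable martingale differences $\xi_1,\dots,\xi_n$ for a filtration $(\mathcal F_i)$, with values in the complex $d_1\times d_2$ matrices. Put $d=d_1+d_2$ and $S_k=\xi_1+\dots+\xi_k$. Throughout, $p,p'>0$ are fixed numbers such that

$$\exp\{x-\tfrac p2x^2\}\le 1+x+\tfrac{p'}2x^2,\qquad x\in\mathbb R. \tag{1.1}$$

The row and column variations of $S$ are

$$U_k=\sum_{i\le k}\big(p\,\xi_i\xi_i^*+p'\,\mathbb E[\xi_i\xi_i^*|\mathcal F_{i-1}]\big),\qquad V_k=\sum_{i\le k}\big(p\,\xi_i^*\xi_i+p'\,\mathbb E[\xi_i^*\xi_i|\mathcal F_{i-1}]\big).$$

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. Scalars are identified with multiples of the identity.

For real-valued martingales, $\exp\{tS_k-t^2V_k/2\}$ is a supermartingale. This is due to Bercu and Touati [1] for $p=p'=1$, to Delyon [2] for $(p,p')=(\frac13,\frac23)$, and to Wang [3] for every pair satisfying (1.1); see also [4]. Wang deduced a bound for the self-normalized ratio: for $0<b\le\frac12$,

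$$\mathbb P\big(|S_n|/\sqrt{V_n}\ge x,\ V_n\ge b^2\,\mathbb ES_n^2\big)\le C|\ln b|\exp\{-x^2/6\}. \tag{1.2}$$

For matrices, Freedman's inequality was obtained by Oliveira [5] and Tropp [6], and Delyon's inequality by Howard et al. [7]. With Delyon's weights, the latter gives

$$\mathbb P(\|S_n\|\ge x,\ U_n\preceq u,\ V_n\preceq v)\le d\exp\Big\{-\frac{x^2}{2\max(u,v)}\Big\}. \tag{1.3}$$

Refinements of the prefactor $d$ are studied in [8]. These bounds measure the variation by a single number, so they are not analogues of (1.2).

For vectors, the usual ratio is $U_n^{-1/2}S_n$, and its standard bound contains a regularizer and a log-determinant [9]. Chen et al. [10] recently showed that its expected squared norm can grow linearly in $n$ already in dimension two, whereas for dyadic martingales in dimension one the worst order is $\ln n$.

We show that a two-sided ratio behaves like the scalar one in every dimension. For instance, let $T_n$ solve

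$$U_n^{1/2}T_n+T_nV_n^{1/2}=2S_n, \tag{1.4}$$

with $T_n$ zero on the kernel of $V_n$. Then $\mathbb P(\|T_n\|\ge x)\le Cdn\,e^{-x^2/C}$ with no further assumption, and the analogue of (1.2) holds as well. We also characterize, by an integral test, the regular means that give a ratio with these properties.

The idea comes from Wang's family (1.1), in which one weight may be made small if the other is made exponentially large. There is a second exchange of this kind, between $U_n$ and $V_n$. It is governed by the logarithmic mean, which then replaces the maximum in (1.3).

Section 2 contains the statements, Section 3 an application to regression with an adaptive design, and Section 4 the proofs.

## 2. Main results

For $x,y>0$, the logarithmic mean $\Lambda(x,y)=(x-y)/(\ln x-\ln y)$ satisfies

$$\Lambda(x,y)=\int_0^1x^sy^{1-s}\,ds,\qquad \frac1{\Lambda(x,y)}=\int_0^1\frac{ds}{sx+(1-s)y}.$$

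We consider weights $\alpha,\beta>0$ such that

$$\Lambda(x,y)\le\alpha x+\beta y,\qquad x,y>0. \tag{2.1}$$

Since $\Lambda$ is concave and homogeneous, $(\alpha,\beta)=\nabla\Lambda(u,v)$ satisfies (2.1), with equality at $(u,v)$. If $\ell=\ln(u/v)>0$, this choice is

$$\alpha=\int_0^1se^{-(1-s)\ell}ds\le\frac1\ell,\qquad \beta=\int_0^1(1-s)e^{s\ell}ds\le\frac{e^\ell}{\ell^2}. \tag{2.2}$$

**Theorem 2.1** *Under (2.1), for every $t\in\mathbb R$ and every fixed Hermitian $d\times d$ matrix $H$, the process*

$$\operatorname{tr}\exp\left\{H+\begin{pmatrix}-\alpha t^2U_k&tS_k\\ tS_k^*&-\beta t^2V_k\end{pmatrix}\right\},\qquad k=0,\dots,n,$$

*is a supermartingale.*

The method of [6, 7] gives the case $\alpha=\beta=\frac12$. For Delyon's weights, (2.1) is also necessary. Indeed, for one scalar Rademacher step and $H=\operatorname{diag}(\ln x,\ln y)$, the trace equals $x+y+t^2(\Lambda(x,y)-\alpha x-\beta y)+o(t^2)$.

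**Theorem 2.2** *For $x,u,v>0$ and $(\alpha,\beta)=\nabla\Lambda(u,v)$,*

$$\begin{aligned}&\mathbb P(\|S_k\|\ge x,\ U_k\preceq u,\ V_k\preceq v\text{ for some }k\le n)\\&\qquad\le d\exp\Big\{-\frac{x^2}{(\sqrt{\alpha u}+\sqrt{\beta v})^2}\Big\}\le d\exp\Big\{-\frac{x^2}{2\Lambda(u,v)}\Big\}.\end{aligned} \tag{2.3}$$

*Suppose in addition that $\|\xi_i\|\le R$ for all $i$. Put $\bar U_k=\sum_{i\le k}\mathbb E[\xi_i\xi_i^*|\mathcal F_{i-1}]$ and $\bar V_k=\sum_{i\le k}\mathbb E[\xi_i^*\xi_i|\mathcal F_{i-1}]$. Then*

$$\mathbb P(\|S_k\|\ge x,\ \bar U_k\preceq u,\ \bar V_k\preceq v\text{ for some }k\le n)\le d\exp\Big\{-\frac{x^2/2}{\Lambda(u,v)+Rx/3}\Big\}. \tag{2.4}$$

With $\max(u,v)$ in place of $\Lambda(u,v)$, (2.4) is Tropp's rectangular Freedman inequality [6]. When $u/v$ is at least a fixed positive power of $d$, (2.3) bounds $\|S_n\|$ by a constant multiple of $\sqrt u$ with high probability, so the usual factor $\sqrt{\ln d}$ disappears.

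The logarithmic mean is the correct quantity here. Take Delyon's weights. Let $\mu_D(u,v)$ be the supremum of $\mathbb E\|S_n\|$ over all $n$ and all $D\times D$ martingales with $U_n\preceq u$ and $V_n\preceq v$ a.s.

**Theorem 2.3** *There are absolute constants $c,C>0$ such that, for $u\ge v>0$ and $D\ge4u/v$,*

$$c\sqrt{\Lambda(u,v)\ln D}\le\mu_D(u,v)\le C\sqrt{\Lambda(u,v)\ln D}.$$

*If $u/v\to\infty$ and $\ln(u/v)=o(\ln D)$, then*

$$\mu_D(u,v)=(1+o(1))\sqrt{\frac{u\ln D}{\ln(u/v)}}.$$

For Gaussian series with deterministic coefficients, bounds that treat the two variances asymmetrically go back to Haagerup and Thorbjørnsen [11], and [12] removes the logarithm under an additional condition on the covariance. The martingales that give the lower bounds in Theorem 2.3 have adaptively chosen coefficients.

We turn to ratios. A *mean* is a function $m:(0,\infty)^2\to(0,\infty)$ that is symmetric, homogeneous of degree one and nondecreasing in each variable, with $m(1,1)=1$. Let $U_k=\sum_uuP_u$ and $V_k=\sum_vvQ_v$ be the spectral decompositions. Using the calculus of matrix means [13], define

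$$T_k=\sum_{u,v>0}\frac{P_uS_kQ_v}{\sqrt{m(u,v)}}. \tag{2.5}$$

Nothing is lost by omitting zero eigenvalues, because $P_0S_k=0$ and $S_kQ_0=0$. The matrix $T_k$ is unchanged when $S$ is multiplied by a positive constant, and it equals $S_k/\sqrt{V_k}$ for scalars. The geometric mean gives $U_k^{-1/4}S_kV_k^{-1/4}$, and the power mean of order $\frac12$ gives (1.4).

Put

$$w(\ell)=m(1,e^{-\ell})^{-1/2},\qquad \ell\in\mathbb R.$$

Then $w$ is nondecreasing, $w(0)=1$, and $\ln w$ is $\frac12$-Lipschitz. We call $m$ *regular* if $\ell w'(\ell)/w(\ell)$ is essentially bounded on $(0,\infty)$. Our test is

$$\int_1^\infty\frac{w(\ell)}{\ell^{3/2}}\,d\ell<\infty. \tag{2.6}$$

**Theorem 2.4** *Let $m$ be a regular mean satisfying (2.6). There is a constant $C$, depending only on $m$ and $p$, such that for all $x\ge0$,*

$$\mathbb P\Big(\max_{k\le n}\|T_k\|\ge x\Big)\le Cdn\exp\{-x^2/C\}, \tag{2.7}$$

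*and for all $0<b\le\frac12$,*

$$\mathbb P\big(\|T_n\|\ge x,\ U_n\succeq b^2\,\mathbb EU_n,\ V_n\succeq b^2\,\mathbb EV_n\big)\le Cd\,|\ln b|\exp\{-x^2/C\}. \tag{2.8}$$

For scalars, (2.8) recovers (1.2) and (2.7) recovers the one-dimensional bound of [10], up to constants, which we do not optimize. No condition number appears in either inequality. For independent differences, the two side conditions in (2.8) always hold with $b^2=\min\{\frac14,p'/(p+p')\}$. In that case $\mathbb E\|T_n\|=O(\sqrt{\ln d})$ uniformly in $n$, under second moments alone.

The converse needs no regularity.

**Theorem 2.5** *Let $m$ be a mean for which (2.6) fails. For every $A>0$ there are $b\in(0,\frac12]$ and real symmetric martingales of arbitrarily large dimension such that*

$$\mathbb P\big(\|T_n\|\ge A\sqrt{\ln(dn)},\ U_n=V_n\succeq b^2\,\mathbb EV_n\big)\ge\tfrac12.$$

*Hence neither (2.7) nor (2.8) holds, for any constant $C$.*

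The maximum and all power means of positive order are regular and have bounded $w$, so Theorem 2.4 applies to them. It also applies to $\Lambda(u,v)^\theta(\frac{u+v}2)^{1-\theta}$ for $0\le\theta<1$. The logarithmic mean has $w(\ell)\sim\sqrt\ell$ and just fails the test. Therefore the geometric and harmonic means fail it too.

## 3. Application to linear regressions

Let $\theta=(\theta_{ij})$ be an unknown real $d_1\times d_2$ matrix. At step $k$, a cell $(i_k,j_k)$ is selected by an arbitrary $\mathcal F_{k-1}$-measurable rule, and one observes

$$X_k=\theta_{i_kj_k}+\varepsilon_k.$$

The noise is adapted, with $\mathbb E[\varepsilon_k|\mathcal F_{k-1}]=0$ and $\mathbb E[\varepsilon_k^2|\mathcal F_{k-1}]=\sigma^2>0$.

Let $N_{ij}$ be the number of visits to $(i,j)$ up to time $n$. The least-squares estimator $\widehat\theta_{ij}$ is the average of the observations in that cell. Define

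$$u_i=\sum_{k\le n:\ i_k=i}(\varepsilon_k^2+2\sigma^2),\qquad v_j=\sum_{k\le n:\ j_k=j}(\varepsilon_k^2+2\sigma^2).$$

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $x\ge 0$,*

$$\mathbb P\left(\left\|\left(\frac{N_{ij}(\widehat\theta_{ij}-\theta_{ij})}{\sqrt{u_i+v_j}}\right)_{i,j}\right\|\ge x\right)\le Cdn\exp\{-x^2/C\},$$

*where the entries of unvisited cells are zero.*

For known $\sigma$, the matrix in this inequality is a function of $\theta$ and the data. Inverting the bound gives a confidence set for $\theta$ that is valid however unevenly the rule samples rows and columns.

The denominator cannot be replaced by $(u_iv_j)^{1/4}$. If the noise is Rademacher and each cell of a single row is sampled once, the resulting norm is $d_2^{1/4}/\sqrt3$.

## 4. Proofs of theorems

Let $\rho\succ0$ have eigenvalues $r_i$, and let $X$ be Hermitian. Put

$$\|X\|_\rho^2=\int_0^1\operatorname{tr}(\rho^sX\rho^{1-s}X)\,ds=\sum_{i,j}\Lambda(r_i,r_j)|X_{ij}|^2,$$

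with entries taken in an eigenbasis of $\rho$. We call $W\succeq0$ a *proxy* for $X$ if $\|X\|_\rho^2\le\operatorname{tr}(\rho W)$ for all $\rho\succ0$. The square $X^2$ is one proxy, and the gain comes from using others.

The first lemma lifts (1.1) to an arbitrary proxy. It uses a standard integral formula for relative entropy; see, for example, [14].

**Lemma 4.1** *If $W$ is a proxy for $X$ and $H$ is Hermitian, then*

$$\operatorname{tr}\exp\{H+X-\tfrac p2W\}\le\operatorname{tr}\big[e^H(1+X+\tfrac{p'}2W)\big]. \tag{4.1}$$

*Consequently, let $X_i$ be Hermitian martingale differences with adapted integrable proxies $W_i$. Put $\bar W_i=\mathbb E[W_i|\mathcal F_{i-1}]$ and*

$$Y_k=Y_0+\sum_{i\le k}\big(X_i-\tfrac p2W_i-\tfrac{p'}2\bar W_i\big),$$

*where $Y_0$ is a fixed Hermitian matrix. Then $\operatorname{tr}e^{Y_k}$ is a supermartingale, and*

$$\mathbb P(Y_k\prec L\text{ for all }k\le n)\ge1-e^{-L}\operatorname{tr}e^{Y_0}. \tag{4.2}$$

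**Proof** If $W=0$, then $X=0$ and (4.1) is trivial. Otherwise put $\rho_0=e^H$, $\rho_1=\exp\{H+X-\frac p2W\}$ and $\rho_s=(1-s)\rho_0+s\rho_1$. Let

$$A=\operatorname{tr}\rho_1W>0,\qquad B=\operatorname{tr}\rho_0W>0,\qquad\Delta=\operatorname{tr}(\rho_1-\rho_0)X.$$

For $F(s)=\operatorname{tr}\rho_s\ln\rho_s$, we have

$$\mathcal D:=F(1)-F(0)-F'(0)=\operatorname{tr}\rho_1(X-\tfrac p2W)-\operatorname{tr}\rho_1+\operatorname{tr}\rho_0.$$

Thus (4.1) is equivalent to $\mathcal D\ge\Delta-(pA+p'B)/2$.

In an eigenbasis of $\rho_s$, with eigenvalues $r_i$, one has $F''(s)=\sum_{i,j}|(\rho_1-\rho_0)_{ij}|^2/\Lambda(r_i,r_j)$. By the Cauchy–Schwarz inequality,

$$\Delta^2\le F''(s)\|X\|_{\rho_s}^2\le F''(s)\,(sA+(1-s)B).$$

Taylor's formula then gives $\mathcal D\ge\kappa\Delta^2$, where

$$\kappa=\int_0^1\frac{(1-s)\,ds}{sA+(1-s)B}.$$

For every real $y$,

$$(A-B)^2\kappa=A\ln(A/B)-A+B\ge Ay-B(e^y-1).$$

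Take $y=x-px^2/2$. By (1.1), the right side is at least $(A-B)x-(pA+p'B)x^2/2$. Maximizing over $x$ yields $\kappa\ge1/(2(pA+p'B))$ for $A\ne B$, and by continuity for $A=B$. Hence

$$\mathcal D\ge\frac{\Delta^2}{2(pA+p'B)}\ge\Delta-\frac{pA+p'B}2,$$

which proves (4.1).

Now apply (4.1) with the predictable matrix $H=Y_{k-1}-\frac{p'}2\bar W_k$. Since $\operatorname{tr}\exp$ is convex,

$$\mathbb E[\operatorname{tr}e^{Y_k}|\mathcal F_{k-1}]\le\operatorname{tr}\big[e^H(1+\tfrac{p'}2\bar W_k)\big]\le\operatorname{tr}e^{Y_{k-1}}.$$

Ville's maximal inequality gives (4.2). □

**Lemma 4.2** *Let $\alpha_j,\beta_j>0$, $0\le j\le K$, satisfy*

$$\sum_j\frac1{\alpha_jx+\beta_jy}\le\frac1{\Lambda(x,y)},\qquad x,y>0. \tag{4.3}$$

*Let $B=\sum_jB_j$ be a sum of rectangular matrices. Then*

$$W=2\begin{pmatrix}\sum_j\alpha_jB_jB_j^*&0\\0&\sum_j\beta_jB_j^*B_j\end{pmatrix}\quad\text{is a proxy for}\quad X=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.$$

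**Proof** Lieb's theorem [15] states that $\rho\mapsto\operatorname{tr}(\rho^sX\rho^{1-s}X)$ is concave for $0\le s\le1$. Conjugation by $\operatorname{diag}(1,-1)$ sends $X$ to $-X$, so applying it to $\rho$ leaves $\|X\|_\rho$ unchanged. By concavity, deleting the off-diagonal blocks of $\rho$ can only increase $\|X\|_\rho$. It does not change $\operatorname{tr}\rho W$.

We may therefore assume that $\rho$ is block diagonal. Let $x_a$ and $y_b$ be the eigenvalues of its two blocks. In the corresponding eigenbases, the Cauchy–Schwarz inequality and (4.3) give

$$\|X\|_\rho^2=2\sum_{a,b}\Lambda(x_a,y_b)|B_{ab}|^2\le2\sum_{a,b,j}(\alpha_jx_a+\beta_jy_b)|(B_j)_{ab}|^2=\operatorname{tr}\rho W.\qquad\square$$

**Proof of Theorem 2.1** Use Lemma 4.2 with the single term $B=t\xi_i$, and then Lemma 4.1 with $Y_0=H$. □

**Proof of Theorem 2.2** Put $L=x^2/(\sqrt{\alpha u}+\sqrt{\beta v})^2$ and $t^2=L/\sqrt{\alpha\beta uv}$. Let $Y_k$ be the exponent in Theorem 2.1 with $H=0$.

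Suppose $Y_k\prec L$, $U_k\preceq u$ and $V_k\preceq v$. Let $y,z$ be unit vectors with $y^*S_kz=\|S_k\|$. The compression of $L-Y_k$ to the span of $(y,0)$ and $(0,z)$ has positive determinant, so

$$t^2\|S_k\|^2<(L+\alpha t^2u)(L+\beta t^2v)=t^2x^2.$$

Thus (4.2) gives the first bound in (2.3). The second follows from $\alpha u+\beta v=\Lambda(u,v)$.

For (2.4) we use Stahl's theorem [16], which Tropp [17] has also applied to random matrices. It states that for Hermitian $H$ and $X$ there is a positive measure $\nu$ on the convex hull of the spectrum of $X$ such that $\operatorname{tr}e^{H+tX}=\int e^{ts}\,d\nu(s)$. Differentiating at $t=0$ gives $\int s\,d\nu=\operatorname{tr}e^HX$ and $\int s^2d\nu=\|X\|_{e^H}^2$.

Let $t>0$ and $\gamma=(e^{tR}-1-tR)/R^2$. Then $e^{ts}\le1+ts+\gamma s^2$ for $s\le R$. So if $\|X\|\le R$ and $W$ is a proxy for $X$,

$$\operatorname{tr}e^{H+tX}\le\operatorname{tr}[e^H(1+tX+\gamma W)].$$

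Take $X_i,W_i$ from Lemma 4.2 with $B=\xi_i$. As in Lemma 4.1, (4.2) holds for $Y_k=\sum_{i\le k}(tX_i-\gamma\bar W_i)$. On the event in (2.4), the quadratic form of $Y_k$ at $(y,z)/\sqrt2$ is at least $tx-\gamma\Lambda(u,v)$. To finish, take $t=x/(\Lambda(u,v)+Rx/3)$ and use $\gamma\le t^2/(2(1-tR/3))$. □

The lower bounds are built from the following martingale.

**Lemma 4.3** *Let $u\ge v>0$ and $0<\theta<1$. Put $r=\lceil u/(\theta^2v)\rceil$ and $k=\lfloor\ln D/\ln(r+1)\rfloor$. There is a real $D\times D$ martingale with $n<D$ steps such that $\xi_i\xi_i^*$ and $\xi_i^*\xi_i$ are predictable,*

$$\sum_i\xi_i\xi_i^*\preceq u,\qquad\sum_i\xi_i^*\xi_i\preceq v,$$

*and, for some $\mathcal F_n$-measurable real unit vector $z$,*

$$z^*S_nz=\sqrt u\ \frac{k\theta\sqrt{1-\theta^2}}{\theta\sqrt k+1}. \tag{4.4}$$

*If $\theta^2=\frac12$ and $D\ge4u/v$, this value is at least $\frac15\sqrt{u\ln D/\ln(4u/v)}$.*

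**Proof** Start with $(r+1)^k$ orthonormal vectors in $\mathbb R^D$ and perform $k$ rounds. In each round, divide the current vectors into groups $h_0,\dots,h_r$. For each group, make the $r$ steps

$$r^{-1/2}\epsilon_lh_0h_l^*,\qquad l=1,\dots,r,$$

with fresh Rademacher signs $\epsilon_l$. Their sum is $h_0g^*$, where $g=r^{-1/2}\sum_l\epsilon_lh_l$. Then replace the group by the unit vector $\theta h_0+\sqrt{1-\theta^2}\,g$.

Let $E_j$ be the projection onto the span of the vectors present after round $j$. These projections decrease, and the range of $E_k$ is spanned by one unit vector $z$. The sum $M_j$ of the steps in round $j$ satisfies $E_jM_jE_j=\theta\sqrt{1-\theta^2}\,E_j$. Hence $z^*S_nz=k\theta\sqrt{1-\theta^2}$.

Each round adds at most $1/r$ to $\sum\xi_i^*\xi_i$, so this sum is at most $k/r$. Round $j$ adds to $\sum\xi_i\xi_i^*$ the projection $\Pi_j\preceq E_{j-1}$ onto the span of its vectors $h_0$. Since $\|\Pi_jE_j\|=\theta$, every unit vector $y$ satisfies

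$$|\Pi_jy|\le\theta+|(E_{j-1}-E_j)y|.$$

By Minkowski's inequality, $\sum_j|\Pi_jy|^2\le(\theta\sqrt k+1)^2$. Multiplying the martingale by $\sqrt u/(\theta\sqrt k+1)$ gives (4.4) and both variation bounds.

In the last case of the lemma, $r+1\le4u/v\le D$. So $k\ge1$ and $k\ge\ln D/(2\ln(4u/v))$, and the stated bound follows. □

**Proof of Theorem 2.3** Integrating (2.3) gives

$$\mathbb E\|S_n\|^2\le(\sqrt{\alpha u}+\sqrt{\beta v})^2(1+\ln(2D)).$$

The first factor is at most $2\Lambda(u,v)$. By (2.2), it is also at most $(u/\ell)(1+\ell^{-1/2})^2$ when $\ell=\ln(u/v)>0$. This proves both upper bounds.

The first lower bound follows from Lemma 4.3, since $\Lambda(u,v)\le Cu/\ln(4u/v)$. In the asymptotic regime, fix $\theta$. Then $k\sim\ln D/\ell\to\infty$, and (4.4) is asymptotic to $\sqrt{(1-\theta^2)uk}$. Let $\theta\to0$. □

Two more lemmas are needed for Theorem 2.4. For $a>0$ and $U,V\succeq0$, define

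$$g_a(u)=\sum_{j\ge0}\frac1{8^ja+u},\qquad Z_a(S,U,V)=\big\|g_a(U)^{1/2}\,S\,(1+V/a)^{-1/2}\big\|.$$

We have $Z_a\le x$ if and only if $S^*g_a(U)S\preceq x^2(1+V/a)$. Thus $Z_a$ is a norm in $S$, and it is nonincreasing in $U$ and in $V$. From the series,

$$g_a(u)\le\min\Big\{\frac2a,\frac1{\sqrt{au}}\Big\},\qquad ug_a(u)\ge\max\Big\{\frac u{a+u},\frac{\ln(u/a)}{2\ln8}\Big\}. \tag{4.5}$$

The next lemma controls all scales of $U_k$ with a single supermartingale.

**Lemma 4.4** *For all $a>0$ and $x\ge0$,*

$$\mathbb P\Big(\max_{k\le n}Z_a(S_k,U_k,V_k)>x\Big)\le2d\exp\{-x^2/4\}.$$

**Proof** We may assume $L=x^2/4\ge1$, since otherwise the bound exceeds one. Put $t^2=L/(2a)$ and fix $K$. The weights $\alpha_j=2$, $\beta_j=2^{j+1}$ satisfy (4.3), because

$$\int_{2^{-j-1}}^{2^{-j}}\frac{ds}{su+(1-s)v}\ge\frac1{2u+2^{j+1}v},\qquad u,v>0.$$

Let $B_j$ be the $(K+1)d_1\times d_2$ matrix whose $j$th block is $t2^{-j}\xi_i$ and whose other blocks vanish. Apply Lemmas 4.2 and 4.1, with $Y_0$ equal to $-j$ on row block $j$ and to zero on the column block. Then $\operatorname{tr}e^{Y_0}\le2d$.

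With probability at least $1-2de^{-L}$, all the matrices $L-Y_k$ are positive definite. Their diagonal row blocks are $L+j+2t^24^{-j}U_k$, and their column block is at most $L+4t^2V_k$. Taking the Schur complement gives

$$\sum_{j=0}^KS_k^*\big(4^j(L+j)t^{-2}+2U_k\big)^{-1}S_k\preceq L+4t^2V_k\preceq2L(1+V_k/a).$$

Since $4^j(L+j)t^{-2}\le2a\,8^j$, it follows that

$$\sum_{j=0}^KS_k^*(8^ja+U_k)^{-1}S_k\preceq4L(1+V_k/a)\qquad\text{for all }k\le n.$$

These events decrease as $K$ increases. Let $K\to\infty$. □

Call $a\in2^{\mathbb Z}$ a *scale* of $V$ if $V$ has an eigenvalue in $(a/2,a]$. The next lemma is deterministic.

**Lemma 4.5** *Let $m$ be regular and satisfy (2.6). Suppose that $Z_a(S,U,V)\le x$ for every scale $a$ of $V$, and that $Z_a(S^*,V,U)\le x$ for every scale $a$ of $U$. Then the matrix $T$ defined by (2.5) satisfies $\|T\|\le C_mx$.*

**Proof** Let $\chi_0$ equal one on $[-1,1]$, vanish outside $I_0=[-2,2]$, and be linear in between. For $k\ge1$, put

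$$\chi_k(\ell)=\big(\chi_0(2^{-k}\ell)-\chi_0(2^{1-k}\ell)\big)\mathbf 1_{\{\ell>0\}}.$$

This function is supported in $I_k=[2^{k-1},2^{k+1}]$. Set $f_k=w\chi_k$ and

$$T^{(k)}=\sum_{u,v>0}f_k(\ln u-\ln v)\,u^{-1/2}P_uSQ_v,\qquad k\ge0.$$

We have $m(u,v)^{-1/2}=u^{-1/2}w(\ln u-\ln v)$. So $T$ is the sum of all the $T^{(k)}$ and of the adjoints of the corresponding terms, with $k\ge1$, for $(S^*,V,U)$. It suffices to prove

$$\|T^{(k)}\|\le C_mx\,2^{-k/2}w(2^k), \tag{4.6}$$

because these bounds are summable by (2.6). Below, $U$ and $V$ are restricted to their ranges.

Fix $k$ and divide $\mathbb R$ into half-open intervals $J$ of length $2^{k-2}$. Let $Q^J$ be the spectral projection of $V$ for $\ln v\in J$. Let $P^J$ be that of $U$ for $\ln u\in J+I_k$.

If $Q^J\ne0$, let $a$ be the scale belonging to the largest eigenvalue $v$ with $\ln v\in J$. On the range of $Q^J$ we have $1+V/a\preceq2$. Whenever $\ln u\in J+I_k$, we have $\ln(u/a)\ge2^{k-2}-4$. Then (4.5) gives $ug_a(u)\ge c2^k$ with an absolute $c>0$. Therefore

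$$\|U^{-1/2}P^JSQ^J\|\le Cx\,2^{-k/2}.$$

The projections $Q^J$ are mutually orthogonal, and no point lies in more than $18$ of the sets $J+I_k$. Hence $R_k=\sum_JU^{-1/2}P^JSQ^J$ also has norm at most $Cx2^{-k/2}$.

Write $f_k(\ell)=\int\widehat f_k(\omega)e^{i\omega\ell}d\omega$. Then

$$T^{(k)}=\sum_{u,v>0}f_k(\ln u-\ln v)P_uR_kQ_v=\int\widehat f_k(\omega)\,U^{i\omega}R_kV^{-i\omega}\,d\omega.$$

Regularity gives $w(2\ell)\le C_mw(\ell)$ for $\ell>0$. Together with the Lipschitz property of $\ln w$, which handles $k=0$, it yields $|f_k|+2^k|f_k'|\le C_mw(2^k)$. The Cauchy–Schwarz inequality and Plancherel's identity now give

$$\|\widehat f_k\|_1\le C\big(2^{-k/2}\|f_k\|_2+2^{k/2}\|f_k'\|_2\big)\le C_mw(2^k).$$

This proves (4.6). □

**Proof of Theorem 2.4** We begin with (2.8), using a union bound over geometric scales as in [18, 3]. Let $y\ge1$. Apply Markov's inequality to $\operatorname{tr}((\mathbb EV_n)^{+}V_n)$ and to the same expression for $U_n$, where $+$ denotes the pseudoinverse. Outside an event of probability at most $de^{-y^2}$, we obtain

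$$V_n\preceq e^{y^2}\mathbb EV_n,\qquad U_n\preceq e^{y^2}\mathbb EU_n.$$

Suppose the side conditions in (2.8) also hold. Then each ordered eigenvalue of $U_n$ or $V_n$ lies between $b^2$ and $e^{y^2}$ times the corresponding eigenvalue of its expectation. All scales therefore belong to a deterministic set with at most $Cd(|\ln b|+y^2)$ elements.

By Lemma 4.4 for $S$ and $S^*$, and by Lemma 4.5, the probability that the side conditions hold and $\|T_n\|>C_my$ is at most

$$Cd^2(|\ln b|+y^2)e^{-y^2/4}\le C'd^2|\ln b|\,e^{-y^2/8}.$$

A probability is at most its square root, so (2.8) follows. Bounded values of $x$ are covered by enlarging $C$.

For (2.7) the scales cannot be listed in advance, so we restart the martingale when a scale first becomes relevant. Put $K=2n^2$. We claim that

$$Z_a(S_k,U_k,V_k)\le3/\sqrt p\quad\text{if }V_k\text{ has no eigenvalue in }[a/K,Ka]. \tag{4.7}$$

The Cauchy–Schwarz inequality gives $S_kS_k^*\preceq(n/p)U_k$ and $S_k^*S_k\preceq(n/p)V_k$. Let $P$ and $Q$ be the spectral projections of $U_k$ and $V_k$ for $(Ka,\infty)$. Split $S_k$ into

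$$S_k(1-Q),\qquad PS_kQ,\qquad(1-P)S_kQ.$$

By (4.5), the values of $Z_a^2$ on these three pieces are at most

$$\frac2a\cdot\frac{na}{pK},\qquad\frac1{a\sqrt K}\cdot\frac{na}p,\qquad\frac{n\sqrt K}p\cdot\frac1K.$$

Each is at most $1/p$, which proves (4.7). Also, $g_a\le2/a$ and $p\xi_k^*\xi_k\preceq V_k$ give $Z_a(\xi_k,U_k,V_k)\le\sqrt{2/p}$.

For $a\in2^{\mathbb Z}$, let $\tau=\tau_a$ be the first $k$ at which $V_k$ has an eigenvalue in $[a/K,Ka]$. If $a$ is a scale of $V_k$, then $\tau\le k$. For $k\ge\tau$, write $S_k=S_{\tau-1}+\xi_\tau+(S_k-S_\tau)$. The triangle inequality and the monotonicity of $Z_a$ give

$$Z_a(S_k,U_k,V_k)\le\frac5{\sqrt p}+Z_a(S_k-S_\tau,\,U_k-U_\tau,\,V_k-V_\tau).$$

Apply Lemma 4.4 conditionally on each event $\{\tau=j\}$. The last term exceeds $y$ for some $k\in[\tau,n]$ with probability at most $2de^{-y^2/4}\,\mathbb P(\tau_a\le n)$.

On every path, at most $nd(2\log_2K+1)$ values of $a$ have $\tau_a\le n$. Sum over $a$, repeat the argument for $S^*$, and apply Lemma 4.5. This gives

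$$\mathbb P\Big(\max_{k\le n}\|T_k\|>C_m(y+5/\sqrt p)\Big)\le Cd^2n^2e^{-y^2/4}.$$

Taking a square root as before proves (2.7). □

**Proof of Theorem 2.5** Here $w$ is unbounded, and $\sum_Mw(M)M^{-1/2}=\infty$, where $M$ runs over the powers of two. We run the martingales of Lemma 4.3 in separate blocks. A final step then chooses the eigenvectors of the variation so that their contributions add. The pairing of Haar vectors used for this comes from Petermichl's dyadic shift [19].

*Haar vectors.* Choose a power of two $M_0\ge1$ with $w(M_0)\ge36$, and a large power of two $N$. Consider the dyadic intervals $I\subseteq\{1,\dots,N\}$ of length $4M$, where $M_0\le M\le N/4$. Define two vectors in $\mathbb R^N$:

- $\varphi_I$ equals $-(4M)^{-1/2}$ on the left half of $I$ and $(4M)^{-1/2}$ on its right half;
- $\psi_I$ equals $(2M)^{-1/2}$ on the third quarter of $I$ and $-(2M)^{-1/2}$ on its fourth quarter.

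Both vanish elsewhere. Each of the families $(\varphi_I)$ and $(\psi_I)$ is orthonormal. We claim that

$$\sum_{i,j}w(i-j)\varphi_I(i)\psi_I(j)\ge Mw(M)/12. \tag{4.8}$$

The terms with $i\le j$ have total absolute value at most $\sqrt8M\le3M$, since $w\le1$ there. The terms with $i>j$ sum to

$$\frac1{\sqrt8M}\sum_{s=0}^{M-1}\ \sum_{\ell=M-s}^{2M-s-1}w(\ell)\ge\frac{Mw(M)}6,$$

because at least $M^2/2$ of the summands have $\ell\ge M$. As $w(M)\ge36$, (4.8) follows.

*The blocks.* Put $u_I=e^{\max I+4M}$ and $v_I=e^{\min I-4M}$, and let $D\ge4e^{3N}$. For each $I$, take the martingale of Lemma 4.3 with parameters $u_I,v_I$ and $\theta^2=\frac12$, divided by $\sqrt{p+p'}$.

Run these martingales one after another in separate diagonal blocks, and adjoin an $N\times N$ zero block. Denote the terminal value and variations by $S,U,V$. In block $I$ we have $U\preceq u_I$ and $V\preceq v_I$. That block contains a unit vector $z_I$ with

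$$z_I^*Sz_I=\sigma_I\sqrt{u_I},\qquad\sigma_I\ge c\sqrt{(\ln D)/M}, \tag{4.9}$$

where $c>0$ depends only on $p+p'$.

*The eigenvectors.* Let $G=\operatorname{diag}(e^1,\dots,e^N)$, and put

$$X_0=\sum_Iu_I^{-1/2}z_I\varphi_I^*G^{1/2},\qquad Y_0=\sum_Iz_I\psi_I^*.$$

Orthonormality gives $X_0^*UX_0\preceq G$ and $Y_0^*Y_0\preceq1$. Moreover,

$$u_I^{-1}|G^{1/2}\varphi_I|^2\le e^{-4M},\qquad v_I|G^{-1/2}\psi_I|^2\le e^{-4M}.$$

Intervals of equal length are disjoint, and $\sum_Me^{-4M}\le1$. Hence $X_0^*X_0\preceq1$ and $Y_0^*VY_0\preceq G$.

Complete $X_0$ and $Y_0$ to isometries $X$ and $Y$ by placing $(1-X_0^*X_0)^{1/2}$ and $(1-Y_0^*Y_0)^{1/2}$ in the zero block. Then

$$X^*UX\preceq G,\qquad Y^*VY\preceq G,\qquad X^*SY=G^{1/2}\sum_I\sigma_I\varphi_I\psi_I^*.$$

Put $\Gamma=2e^{2N}$ and

$$U'=2XGX^*+\Gamma(1-XX^*),\qquad V'=2YGY^*+\Gamma(1-YY^*).$$

We have $U,V\preceq\Gamma/2$. For any projection $P$, we also have $U\preceq2PUP+2(1-P)U(1-P)$, and likewise for $V$. Therefore $U\preceq U'$ and $V\preceq V'$.

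*The final step.* Replace the martingale by its symmetric dilation $\begin{pmatrix}0&S\\S^*&0\end{pmatrix}$. Both variations of the dilation equal $U\oplus V$. Append the difference

$$\eta\,\big[\big((U'-U)\oplus(V'-V)\big)/p'\big]^{1/2},$$

where $\eta$ is independent of the past, equals $0$ with probability $\frac12$, and equals $\pm\sqrt2$ with probability $\frac14$ each.

On $\{\eta=0\}$, the value of the martingale is unchanged and both terminal variations equal $U'\oplus V'\succeq1$. Their expectations are at most $(1+p/p')\Gamma$. So on this event the side condition holds with some $b$ independent of $D$.

The $i$th columns of $X$ and $Y$ are eigenvectors of $U'$ and $V'$, respectively, with eigenvalue $2e^i$. On $\{\eta=0\}$, the matrix $T_n$ therefore has an $N\times N$ compression with entries

$$2^{-1/2}w(i-j)\sum_I\sigma_I\varphi_I(i)\psi_I(j).$$

Test it on the constant unit vector. There are $N/(4M)$ intervals of length $4M$, so (4.8) and (4.9) give

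$$\|T_n\|\ge c'\sqrt{\ln D}\sum_{M_0\le M\le N/4}\frac{w(M)}{\sqrt M}.$$

Finally, $d\le4N(D+1)$ and $n\le ND$, so $\ln(dn)\le C\ln D$ with an absolute $C$. Choose $N$ so that the sum is large enough for the given $A$, and then let $D\to\infty$. □

**Proof of Theorem 3.1** Take $\xi_k=\varepsilon_ke_{i_k}e_{j_k}^*$ and Delyon's weights. Then

$$(S_n)_{ij}=N_{ij}(\widehat\theta_{ij}-\theta_{ij}),\qquad U_n=\tfrac13\operatorname{diag}(u_i),\qquad V_n=\tfrac13\operatorname{diag}(v_j).$$

For the arithmetic mean, the matrix in Theorem 3.1 is $T_n/\sqrt6$. Apply (2.7). □
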